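# THE DISCREPANCY PRINCIPLE FOR THE MINIMAL ERROR METHOD CAN BE REPAIRED, BUT NOT TO OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke showed by an example that the discrepancy principle may fail to terminate the minimal error conjugate gradient method. The present paper determines what can be achieved by changing only the tolerance. Tolerances $\tau_k\delta$ yield a regularization method if $\sum\tau_k^{-2}<1$. If the series diverges, they fail for every compact operator of infinite rank. No choice of tolerances is order-optimal under a Hölder source condition, for any operator with nonclosed range. The best attainable rate is found for regular algebraic or geometric decay of the singular values, and for spectra containing an interval $[0,\bar\lambda]$. In the last case the rate is $\delta^{4\mu/(4\mu+3)}$, and a monotone rule based on the last $m$ residual norms can be order-optimal if and only if $m$ is at least of order $\delta^{-1/(2\mu+1)}$.

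## 1. INTRODUCTION

An iterative method for an ill-posed equation $Tx=y$ is only as reliable as its stopping rule. The usual rule is the discrepancy principle, which stops as soon as the residual norm is at most $\tau\delta$, where $\delta$ is the noise level and $\tau>1$. For conjugate gradients applied to the normal equation (CG), Nemirovskii [11] proved that this gives the optimal rate $\delta^{2\mu/(2\mu+1)}$ when $x\in\mathcal R((T^*T)^\mu)$.

The minimal error method (ME) of King [9], also known as CGME or Craig's method, behaves differently. Hanke [6] constructed an operator with continuous spectrum for which the ME residuals never reach $\tau\delta$. He restored the optimal rate with a rule that accumulates all previous residual norms. Further rules were compared in [5], and the relation of the residuals to the noise was studied in [8]. An inequality of Chen and Meurant [2] shows that the smallest of the first $k+1$ ME residual norms exceeds the $k$th CG residual norm by a factor of at most $\sqrt{k+1}$. They show that this factor is attained for a suitable matrix.

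Hanke's example leaves open whether the operator is to blame, or the tolerance, or the very idea of testing the current residual. To my knowledge this has not been examined. The question studied here is therefore: *can the discrepancy principle for ME be repaired by a different tolerance, and what does the repair cost?*

The necessary facts are collected in Sect. 2. In Sect. 3 it is shown that the discrepancy principle fails for every compact operator of infinite rank, even for an infinitely smooth solution. More generally, up to a constant factor in the tolerances, $\tau_k\delta$ works for such an operator exactly when $\sum\tau_k^{-2}<\infty$. In Sect. 4 two kinds of data are constructed for a given operator: on the first kind a rule must stop while the residual is still large, and on the second kind doing so is premature. This leads in Sect. 5 to matching upper and lower bounds for the best possible tolerances. For the integration operator on $L^2(0,1)$ and $\mu=1/2$, for instance, the rate is $\delta^{4/9}$ instead of $\delta^{1/2}$.

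It is known that residual norms can be prescribed when the matrix may be chosen freely [7], [10], and that the starting vector alone can slow down the Lanczos process [13]. The main difficulty below is that the operator is fixed, while the data must also satisfy a source condition and a noise bound. Lower bounds for stopping rules based on comparing two signals appear in a statistical setting in [1].

## 2. RESIDUALS AND SPECTRAL MEASURES

Let $T\ne0$ be a bounded operator between real Hilbert spaces, let $y=Tx$ with $x\perp\mathcal N(T)$, and let $\|y^\delta-y\|\le\delta$. Denote by $x_k^\delta$ and $X_k^\delta$ the ME and CG iterates, started at zero, and put
$$r_k=\|y^\delta-Tx_k^\delta\|,\qquad R_k=\|y^\delta-TX_k^\delta\|.$$
Let $\nu$ be the spectral measure of $y^\delta$ with respect to $TT^*$, and let $\Pi_k^0$ be the set of polynomials of degree at most $k$ with $p(0)=1$.

The following facts are taken from [6]. One has $y^\delta-Tx_k^\delta=p_k(TT^*)y^\delta$, where $p_k\in\Pi_k^0$ is the $k$th orthogonal polynomial of $\nu$, and
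$$R_k^2=\min_{p\in\Pi_k^0}\int p^2\,d\nu,\qquad R_k^{-2}=\sum_{j=0}^k r_j^{-2}.\tag{2.1}$$
The norms $\|x_k^\delta\|$ are nondecreasing. For exact data the error $e_k=\|x-x_k^\delta\|$ is nonincreasing, because
$$e_k^2=\int\lambda^{-1}p_k^2\,d\nu=\min_{p\in\Pi_k^0}\int\lambda^{-1}p^2\,d\nu.\tag{2.2}$$
Finally, let $\tau>1$ and $x=(T^*T)^\mu v$ with $\mu>0$. By [6, Theorem 5.1 and the preceding remark], there is a first index $k$ with $R_k\le\tau\delta$, ME does not break down up to this index, and
$$\|x-x_k^\delta\|\le C(\mu,\tau)\,\|v\|^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}.\tag{2.3}$$

**Lemma 2.1.** *Let $\tau>1$ and $x=(T^*T)^\mu v$. If $k=0$ or $R_{k-1}>\tau\delta$, then $x_k^\delta$ exists and*
$$\|x-x_k^\delta\|\le C(\mu,\tau)\,\|v\|^{1/(2\mu+1)}\max\{\delta,R_k\}^{2\mu/(2\mu+1)}.$$

*Proof.* The index $k$ does not exceed the one in (2.3), so $x_k^\delta$ exists. Put $\delta'=\max\{\delta,R_k/\tau\}$. Since the $R_j$ decrease strictly by (2.1), $k$ is the first index with $R_k\le\tau\delta'$. Now apply (2.3) with the noise bound $\delta'$. $\square$

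The examples will be described by measures. Let $\Lambda$ be the set of nonzero points of the spectrum of $TT^*$, and let $\Delta_t$ be the unit mass at $t$. Write $r_k(\nu)$, $R_k(\nu)$, $e_k(\nu)$ for the above quantities, and put $\omega(\nu)^2=\int\lambda^{-2\mu-1}d\nu$. A vector whose spectral measure $\nu$ is supported away from zero equals $T(T^*T)^\mu v$ with $\|v\|=\omega(\nu)$. Note also that, by (2.1),
$$R_k(\nu+\theta\Delta_0)^2=R_k(\nu)^2+\theta.$$

**Lemma 2.2.** *Let $\mathcal R(T)$ be nonclosed, and let $\nu$ consist of $N$ atoms in $\Lambda$.*

(a) *There are exact data $y=T(T^*T)^\mu v$ for which $\|v\|$, $r_k$, $e_k$ $(k<N)$ are arbitrarily close to $\omega(\nu)$, $r_k(\nu)$, $e_k(\nu)$.*

(b) *Given $\theta,M>0$, there are $y=T(T^*T)^\mu v$ and $y^\delta$ with $\|y^\delta-y\|^2=\theta$ such that $\|v\|$ and $r_k$ $(k\le N)$ are arbitrarily close to $\omega(\nu)$ and $r_k(\nu+\theta\Delta_0)$, and every iterate with $k>N$ has norm greater than $M$. If $T$ is compact, then $y$ may be any vector with spectral measure $\nu$, and $r_{N+1}=0$.*

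*Proof.* Write $\nu=\sum w_i\Delta_{t_i}$. Take $y=\sum\sqrt{w_i}f_i$, with unit vectors $f_i$ from the spectral subspaces of short disjoint intervals around the $t_i$. As the intervals shrink, the spectral measure of $y$ tends weakly to $\nu$ and stays away from zero. The polynomial $p_k$ depends continuously on finitely many moments as long as $k$ does not exceed the number of positive atoms of the limit measure. This proves (a).

For (b), use that zero is an accumulation point of $\Lambda$, and let $t\to0$ in $\Lambda$. Then $r_k(\nu+\theta\Delta_t)\to r_k(\nu+\theta\Delta_0)$ for $k\le N$. For the measure $\nu+\theta\Delta_t$, step $N+1$ solves the perturbed equation exactly, so that $\|x_{N+1}^\delta\|^2\ge\theta/t$. Fix $t<\theta/M^2$ small enough and realize the atoms as in (a), the atom at $t$ being the noise. Later iterates have at least the norm of $x^\delta_{N+1}$. For compact $T$, eigenvectors can be used. $\square$

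## 3. A SUMMABILITY CRITERION

Let $\tau_0,\tau_1,\dots$ be positive numbers.

**Stopping Rule 3.1.** *Stop the ME iteration at the first index $k=k(\delta)$ with $r_k\le\tau_k\delta$.*

**Theorem 3.2.** (a) *If $\sum\tau_k^{-2}<1$, then Stopping Rule 3.1 always terminates the iteration. For every $x\perp\mathcal N(T)$ one has $x^\delta_{k(\delta)}\to x$ as $\delta\to0$, uniformly over $\|y^\delta-Tx\|\le\delta$.*

(b) *If $\sum\tau_k^{-2}=\infty$ and $T$ is compact of infinite rank, then there are $x\in\bigcap_{\mu>0}\mathcal R((T^*T)^\mu)$, noise levels $\delta_n\to0$ and data with $\|y^{\delta_n}-Tx\|\le\delta_n$ for which the rule terminates and $\|x^{\delta_n}_{k(\delta_n)}\|\to\infty$.*

Part (b) includes the discrepancy principle with any $\tau$, and also the choice $\tau_k=\tau\sqrt{k+1}$ that the inequality of [2] might suggest. Its proof uses the fact that CG removes widely separated eigenvalues essentially one at a time.

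**Lemma 3.3.** *Let $\nu=\sum_{i=1}^Nw_i\Delta_{t_i}$ with $w_i>0$ and $0<t_{i+1}\le t_i/2$. For $1\le k<N$ put $W_k=\sum_{j>k}w_j$ and $V_k=\sum_{j>k}w_jt_j/t_k$. If $V_k\le\frac12\min_{i\le k}w_i$, then*
$$W_k-32V_k\le R_k(\nu)^2\le W_k.$$

For $k=0$ and $k=N$ one has $R_k(\nu)^2=W_k$ trivially.

*Proof.* The polynomial $\prod_{i\le k}(1-\lambda/t_i)$ gives the upper bound. For the lower bound, interpolate $p\in\Pi_k^0$ at $0,t_1,\dots,t_k$:
$$p(\lambda)-1=\sum_{i\le k}(p(t_i)-1)\,\frac{\lambda}{t_i}\prod_{l\le k,\ l\ne i}\frac{t_l-\lambda}{t_l-t_i}.$$
For $0\le\lambda\le t_k$, the factors with $l>i$ have modulus at most one. Those with $l<i$ have product at most $\prod_{n\ge1}(1-2^{-n})^{-1}<4$. Put $a_i=|p(t_i)|$ and $q_i=t_k/t_i\le2^{i-k}$. Using $p^2\ge1-2|p-1|$ at the nodes $t_j$, $j>k$, one obtains
$$\int p^2d\nu\ge W_k+\sum_{i\le k}\big(w_ia_i^2-8V_kq_i(1+a_i)\big).$$
The $i$th term is at least $-8V_kq_i-16V_k^2q_i^2/w_i\ge-16V_kq_i$, and $\sum q_i\le2$. $\square$

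*Proof of Theorem 3.2.* (a) Define $\tau>1$ by $\tau^{-2}=\sum\tau_k^{-2}$. If the rule has not stopped before step $k\ge1$, then $R_{k-1}>\tau\delta$ by (2.1). Hence the rule stops no later than the index in (2.3). For $k=k(\delta)$ and any fixed $N$, distinguishing $k\le N$ and $k>N$ gives
$$R_k\le\max\Big\{\delta\max_{j\le N}\tau_j,\ \ \delta+\big\|(I-TT^*/\|T\|^2)^Ny\big\|\Big\}.$$
The last norm tends to zero as $N\to\infty$. Therefore $\delta'=\max\{\delta,R_k/\tau\}\to0$ as $\delta\to0$, uniformly in the data.

Let $x'$ be the spectral projection of $x$, with respect to $T^*T$, belonging to $(\delta'^2,\infty)$. Then $x'\to x$ and $\|T(x-x')\|\le\delta'\|x-x'\|$. Moreover $x'=(T^*T)^{1/2}v'$, where $\delta'\|v'\|\to0$ by dominated convergence. For small $\delta$ it follows that $\|y^\delta-Tx'\|\le\sqrt\tau\,\delta'$, and $R_{k-1}>\tau\delta'$ if $k\geq1$. Apply Lemma 2.1 to $x'$, with $\mu=1/2$, noise bound $\sqrt\tau\,\delta'$ and parameter $\sqrt\tau$. This gives $\|x'-x_k^\delta\|\le C(\delta'\|v'\|)^{1/2}\to0$.

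(b) Choose $0=N_0<N_1<\cdots$ such that $s_n=\sum_{k=N_{n-1}}^{N_n}\tau_k^{-2}\ge16$ for all $n\geq 1$. Starting from $\nu_0=0$ and $\theta_0=1$, measures $\nu_n$ with $N_n$ atoms in $\Lambda$ and numbers $\theta_n>0$ will be constructed such that
$$r_k(\nu_n+\theta_n\Delta_0)^2\ge8\tau_k^2\theta_n,\qquad0\le k\le N_n.\tag{3.1}$$

Fix $n$. For $N_{n-1}\le k\le N_n$ put $\pi_k=\tau_k^{-2}/s_n$ and $F_k=\pi_{N_{n-1}}+\dots+\pi_k$. For $N_{n-1}<i\le N_n$ put $u_i=1/F_{i-1}-1/F_i$, and let $U=\sum u_i$. Choose eigenvalues $t_i\in\Lambda$ for these $i$, each at most $q\le1/2$ times its predecessor, and set
$$\nu_n=\nu_{n-1}+\theta_n\sum u_i\Delta_{t_i}.$$
In this range of $k$ one has $W_k+\theta_n=\theta_n/F_k$ and $V_k\le q\theta_nU$. Lemma 3.3 applies if $2qU\le\min u_i$ and $\theta_nU$ is below all weights of $\nu_{n-1}$. For sufficiently small $q$, independent of $\theta_n$, it yields
$$F_k\le\theta_nR_k(\nu_n+\theta_n\Delta_0)^{-2}\le F_k+\pi_k.$$
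By (2.1), $\theta_nr_k^{-2}\le2\pi_k\le\tau_k^{-2}/8$, which is (3.1) for $k\ge N_{n-1}$. For $k<N_{n-1}$ one has $r_k\ge R_k\ge R_k(\nu_{n-1})>0$, so (3.1) holds once $\theta_n$ is small. Decrease $\theta_n$ further until
$$\theta_n\le\theta_{n-1}/2,\qquad\theta_nU\le2^{-n}\min\{\theta_{n-1},\,t_{N_n}^n\}.$$

Let $y$ have the spectral measure $\lim\nu_n$. This measure has finite moments of all negative orders, so $y=Tx$ with $x$ as claimed. Let $y_n$ be the part of $y$ belonging to $t_1,\dots,t_{N_n}$. Then $\|y-y_n\|^2\le\theta_n$. Perturb $y_n$ according to Lemma 2.2(b), with $\theta=\theta_n$ and $M=n$. The resulting data are within $\delta_n=2\sqrt{\theta_n}$ of $y$, and $r_k>\tau_k\delta_n$ for $k\le N_n$ by (3.1). The rule therefore stops at step $N_n+1$, with an iterate of norm greater than $n$. $\square$

## 4. PLATEAUS AND DIPS

From now on $\mathcal R(T)$ is nonclosed and $\mu>0$ is fixed. Data are called *admissible* if
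$$x=(T^*T)^\mu v,\qquad\|v\|\le1,\qquad\|y^\delta-Tx\|\le\delta.$$
In this section $c,C>0$ denote generic constants depending only on $\mu$.

Let $K\in\mathbb N$, $\varepsilon>0$ and $h=1/(20K)$. The pair $(K,\varepsilon)$ is called *feasible* if one of the following conditions holds:

**(D)** every interval $[t,e^ht]\subset(0,20K^2\varepsilon^2]$ meets $\Lambda$;

**(L)** $\Lambda$ contains $2K+1$ points with consecutive ratios at least $100$, the smallest being $\varepsilon^2$.

The first construction keeps the residual above the noise level by a factor of order $\sqrt K$ until the iteration has become useless.

**Proposition 4.1.** *There is $c_0=c_0(\mu)>0$ with the following property. Let $(K,\varepsilon)$ be feasible, and put*
$$\delta_0=\min\{\delta,c_0\varepsilon^{2\mu+1}\},\qquad\eta=\tfrac12\delta_0\sqrt K.$$
*For every $M$ there are admissible data and $N\le2K$ such that $r_k\ge\eta$ for $k\le N$, while every later iterate has norm greater than $M$.*

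*Proof.* Put $\theta=1/(K+1)$. It suffices to find a measure $\nu$ with $N\le2K$ atoms in $\Lambda$ such that
$$r_k(\nu+\theta\Delta_0)^{-2}\le2\quad(k\le N),\qquad\omega(\nu)^2\le C\theta\varepsilon^{-4\mu-2}.\tag{4.1}$$
Indeed, one can then multiply all masses by $\delta_0^2/\theta$ and apply Lemma 2.2(b).

*Case (L).* Take $K$ of the given points, $t_1>\dots>t_K$, with weights $w_i=1/(i(i+1))$. Then $W_k+\theta=1/(k+1)$ and $V_k\le w_{k+1}/99$. Lemma 3.3 gives
$$k+1\le R_k(\nu+\theta\Delta_0)^{-2}\le k+2,\qquad 0\le k\le K,$$
and the first part of (4.1) follows from (2.1). The second part follows from $w_i\le\theta(K-i+1)$ and $t_i\ge100^{K-i}\varepsilon^2$.

*Case (D).* The Laguerre polynomials $L_j$ are orthonormal for $e^{-\lambda}d\lambda$ and satisfy $L_j(0)=1$. For this measure, then, all ME residual norms equal one. The idea is to discretize it by Radau quadrature and to move the nodes into $\Lambda$, up to a dilation, without disturbing this property much.

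Write $|p|_0^2=\int_0^\infty p^2e^{-\lambda}d\lambda$, $|p|_1^2=|p|_0^2+|\sqrt\lambda\,p|_0^2$ and $Dp=\lambda p'$. Let $p=\sum_{j\le K}c_jL_j$ and $c_{K+1}=0$. The standard identities [14, §5.1] give
$$|\sqrt\lambda\,p|_0^2=\sum(j+1)(c_j-c_{j+1})^2,\qquad|\sqrt\lambda\,p'|_0^2=\sum jc_j^2,\tag{4.2}$$
$$Dp=\sum\big(jc_j-(j+1)c_{j+1}\big)L_j.$$
Consequently $|\sqrt\lambda\,p|_0^2\le6K|p|_0^2$ and $|Dp|_0\le2K|p|_0$. Writing the coefficients of $Dp$ as $j(c_j-c_{j+1})-c_{j+1}$ shows that $|Dp|_0\le\sqrt{2K}\,|p|_1$. Finally, $|\lambda^{-1/2}Dp|_0\le\sqrt K\,|p|_0$. Together these yield
$$\begin{aligned}|D^np|_0&\le(2K)^{n-1}\sqrt{2K}\,|p|_1&&(n\ge1),\\ |\lambda^{-1/2}D^np|_0&\le(2K)^{n-2}\sqrt2\,K\,|p|_1&&(n\ge2).\end{aligned}\tag{4.3}$$

Let $P_k=(L_0+\dots+L_k)/(k+1)$. These polynomials are orthogonal for $\lambda e^{-\lambda}d\lambda$. The Radau rule
$$\gamma=\theta\Delta_0+\sum_{j=1}^Kw_j\Delta_{\lambda_j}$$
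has the zeros of $P_K$ as its positive nodes and is exact up to degree $2K$. Splitting off from $p$ its multiple of $P_K$ shows that
$$\int\lambda p^2d\gamma\le|\sqrt\lambda\,p|_0^2,\qquad\deg p\le K.\tag{4.4}$$
Taking Lagrange polynomials in (4.4) gives $\lambda_j\le6K$.

The reciprocals of the zeros of $P_k$ sum to $-P_k'(0)=k/2$. Hence $\lambda_j\ge2/K$, and $P_k\ge1/2$ on $[0,1/k]$. Thus $\gamma([0,1/k])\le4|P_k|_0^2=4/(k+1)$ for $1\le k\le K$. It follows that $\gamma((0,t])\le4t$ for all $t>0$, and integration by parts gives
$$\sum w_j\lambda_j^{-2\mu-1}\le CK^{2\mu}.\tag{4.5}$$

By (D), the set $\Lambda'=\Lambda/(K\varepsilon^2)$ meets both $[e^{-h}\lambda_j,\lambda_j]$ and $[\lambda_j,e^h\lambda_j]$. So there are random variables $U_j$, each with at most two values, such that
$$\mathbb EU_j=0,\qquad|U_j|\le h,\qquad\lambda_je^{U_j}\in\Lambda'.$$
Let $\nu'$ be the sum of the distributions of the $\lambda_je^{U_j}$, weighted by $w_j$. It has $N\le2K$ atoms. Put $\gamma'=\nu'+\theta\Delta_0$. For $\deg p\le K$ let
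$$g_j=p(\lambda_je^{U_j})-p(\lambda_j)=\sum_{n\ge1}\frac{U_j^n}{n!}D^np(\lambda_j).$$
By the exactness of $\gamma$ and (4.3),
$$\sum w_j\mathbb Eg_j^2\le\Big(\sum_{n\ge1}\frac{h^n}{n!}|D^np|_0\Big)^2\le2Kh^2e^{4Kh}|p|_1^2.$$
The term $n=1$ does not contribute to $\mathbb Eg_j$. The Cauchy–Schwarz inequality, (4.4) and (4.3) therefore give
$$2\Big|\sum w_jp(\lambda_j)\mathbb Eg_j\Big|\le2\sum_{n\ge2}\frac{h^n}{n!}|\sqrt\lambda\,p|_0\,|\lambda^{-1/2}D^np|_0\le\sqrt2\,Kh^2e^{2Kh}|p|_1^2.$$
Since $Kh=1/20$, adding the two estimates leads to
$$\Big|\int p^2d\gamma'-|p|_0^2\Big|\le\beta|p|_1^2,\qquad\beta=5Kh^2=\frac1{80K}.$$

For $k\le K$, let $G$ and $H$ be the Gram matrices of $L_0,\dots,L_k$ for $\gamma'$ and for $|\cdot|_1$. Then $I-\beta H\le G\le I+\beta H$ and $0\le\beta H\le I/2$, so that
$$I-\beta H\le G^{-1}\le I+2\beta H.$$
With $\mathbf 1=(1,\dots,1)^T$ one has $R_k(\gamma')^{-2}=\mathbf 1^TG^{-1}\mathbf 1$, and $\mathbf 1^TH\mathbf 1=2(k+1)$ by (4.2). Hence
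$$\big|R_k(\gamma')^{-2}-(k+1)\big|\le4\beta(k+1)\le\tfrac1{10},\qquad k\le K.$$
By (2.1), $r_k(\gamma')^{-2}\le6/5$ for $k\le K$. For $K<k\le N$ one has $R_k(\gamma')^{-2}\le1/\theta=K+1$, so that $r_k(\gamma')^{-2}\le1/10$.

Finally, let $\nu$ be obtained from $\nu'$ by multiplying its nodes by $K\varepsilon^2$. This does not change the residual norms, and (4.5) gives $\omega(\nu)^2\le CK^{2\mu}(K\varepsilon^2)^{-2\mu-1}$. Thus (4.1) holds. $\square$

The second construction produces a small residual at any prescribed step while the error is still large. It uses a measure with $k+1$ atoms, like Greenbaum's worst case for conjugate gradients [4].

**Proposition 4.2.** *Let $(K,\varepsilon)$ be feasible, $0\le k\le2K$ and $0<s\le\varepsilon^{2\mu+1}$. There are admissible exact data with $r_k\le s$ and $e_k\ge cs/\varepsilon$.*

*Proof.* Choose $t_0,\dots,t_k\in\Lambda$ with
$$\varepsilon^2\le t_0\le2\varepsilon^2,\qquad t_1\ge4t_0,\qquad t_{j+1}\ge\Big(\frac{j+1}j\Big)^2t_j\quad(j\ge1).$$
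Under (L) the given points will do. Under (D) each point can be chosen within a factor $e^h$ of its lower bound, because $4(2K)^2e^{(2K+1)h}<20K^2$.

Rescale for the moment so that $t_0=1$. Then $t_j\ge4j^2$ for $j\ge1$. Let $\ell_j=\prod_{i\ne j}t_i/(t_i-t_j)$, so that $p(0)=\sum\ell_jp(t_j)$ for $\deg p\le k$. The modulus of a factor decreases as $t_i/t_j$ moves away from one. For $j\ge1$, comparison with the nodes $i^2$ therefore gives
$$|\ell_j|\le\frac1{t_j-1}\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{t_j-1}\cdot\frac{2\,k!^2}{(k-j)!\,(k+j)!}\le\frac2{t_j-1}.$$
Moreover $1\le\ell_0\le1+\sum_{j\ge1}2/(4j^2-1)=2$. Hence the sums
$$Z=\sum|\ell_j|t_j^{-1/2-\mu},\qquad Y=\sum|\ell_j|t_j^{1/2-\mu}$$
satisfy
$$1\le Z\le Y\le C_1:=2+\tfrac83\sum_{j\ge1}(2j)^{-1-2\mu}.$$

Let $\nu=\sum w_j\Delta_{t_j}$ with $w_j=|\ell_j|t_j^{\mu+3/2}$. By the Cauchy–Schwarz inequality, the minimum in (2.2) is attained for $p_k(t_j)=\ell_jt_j/(w_jZ)$. This gives
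$$e_k(\nu)^2=1/Z,\qquad r_k(\nu)^2=Y/Z^2,\qquad\omega(\nu)^2=Y.$$
Restore the original nodes and multiply the masses by $s^2/(2C_1)$. Then $r_k<s$, $\omega<1$ and $e_k^2\ge s^2/(4C_1^2\varepsilon^2)$. Lemma 2.2(a) completes the proof. $\square$

## 5. THE BEST POSSIBLE RATE

For $m\in\mathbb N$ let $J_k=\{j\ge0:k-m<j\le k\}$. A *monotone rule with memory $m$* is given by sets $\Omega_k\subset[0,\infty)^{J_k}$ that are closed under decreasing any coordinate. It stops at the first $k$ for which $(r_j)_{j\in J_k}\in\Omega_k$ or $r_k=0$. The sets may depend arbitrarily on $k$, $\delta$, $\mu$ and $T$. For $m=1$ these are the discrepancy principles with arbitrary tolerances, including all a priori rules. Define
$$\mathcal E_m(\delta)=\inf_{\text{rules}}\ \sup_{\text{admissible data}}\|x-x^\delta_{k(\delta)}\|,$$
where the error counts as infinite if the rule fails to stop or a breakdown occurs first.

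**Stopping Rule 5.1.** *Given $m$ and $K$, stop the ME iteration at $k=K$, or earlier as soon as*
$$\sum_{j\in J_k}r_j^{-2}\ge\frac1{4\delta^2\lceil K/m\rceil}.$$

For $m=1$ the test reads $r_k\le2\sqrt K\,\delta$. In the main theorem, $\asymp$ means equality up to positive factors independent of $m$ and of $\delta$, for small $\delta$. The numbers $\sigma_1>\sigma_2>\cdots$ are the distinct singular values of $T$.

**Theorem 5.2.** *Let $\mathcal R(T)$ be nonclosed and $\mu>0$.*

(a) *No choice of tolerances is order-optimal:*
$$\limsup_{\delta\to0}\ \delta^{-2\mu/(2\mu+1)}\,\mathcal E_1(\delta)=\infty.$$

(b) *If the spectrum of $TT^*$ contains an interval $[0,\bar\lambda]$ with $\bar\lambda>0$, then*
$$\mathcal E_m(\delta)\asymp\delta^{2\mu/(2\mu+1)}+(\delta^2/m)^{2\mu/(4\mu+3)}.$$

(c) *If $T$ is compact, $\sigma_n\asymp n^{-a}$ and $\sigma_n-\sigma_{n+1}=O(n^{-a-1})$ for some $a>0$, then*
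$$\mathcal E_1(\delta)\asymp\delta^{\,2\mu/\left(2\mu+1+\frac1{2a+2}\right)}.$$

(d) *If $T$ is compact and $0<q_1\le\sigma_{n+1}/\sigma_n\le q_2<1$ for all $n$, then*
$$\mathcal E_1(\delta)\asymp\big(\delta\sqrt{\log(1/\delta)}\big)^{2\mu/(2\mu+1)}.$$

*In* (b)–(d) *the rate is attained by Stopping Rule 5.1 with a suitable $K$.*

*Proof.* The constants may now also depend on $T$, except in (5.3).

*Upper bounds.* Let Stopping Rule 5.1 reach step $k\ge1$. The indices $0,\dots,k-1$ are covered by at most $\lceil K/m\rceil$ of the windows $J_0,\dots,J_{k-1}$, none of which passed the test. Hence $R_{k-1}>2\delta$ by (2.1). At the stopping index, either $k=K$ or $R_k\le2\delta\lceil K/m\rceil^{1/2}$. Lemma 2.1 shows that the error is at most
$$C\big(\delta\sqrt{1+K/m}+R_K\big)^{2\mu/(2\mu+1)}.\tag{5.1}$$

The CG residual is estimated by the classical method of [12]. If $p\in\Pi_K^0$ and $|p|\le1$ on $\Lambda$, then
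$$R_K\le\delta+\sup_{\lambda\in\Lambda}\lambda^{\mu+1/2}|p(\lambda)|.$$
With $\rho=\lceil\mu+1/2\rceil$, the formula
$$\varphi_n(\sin^2\phi)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^{2\rho}$$
defines a polynomial $\varphi_n\in\Pi^0_{\rho(n-1)}$. On $[0,1]$ it satisfies $0\le\varphi_n\le1$ and $\lambda^{\mu+1/2}\varphi_n\le n^{-2\mu-1}$. Choose $p$ as follows:

- in (b), $p=\varphi_n(\lambda/\|T\|^2)$ with $n=\lfloor K/\rho\rfloor+1$;
- in (c), $p=\varphi_n(\lambda/\sigma_{l+1}^2)\prod_{i\le l}(1-\lambda/\sigma_i^2)$ with $l=\lfloor K/2\rfloor$ and $n=\lfloor l/\rho\rfloor+1$;
- in (d), $p=\prod_{i\le K}(1-\lambda/\sigma_i^2)$.

In the three cases this gives
$$R_K-\delta\ \le\ CK^{-2\mu-1},\qquad CK^{-(a+1)(2\mu+1)},\qquad\sigma_{K+1}^{2\mu+1},\tag{5.2}$$
respectively.

*Lower bounds.* Let $(K,\varepsilon)$ be feasible, and consider a rule with finite worst-case error $E$. Apply Proposition 4.1 with $M>E+\|T\|^{2\mu}$. On those data the rule must stop at some $k\le N\le2K$, and so $(\eta,\dots,\eta)\in\Omega_k$ by monotonicity. Consequently:

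$(*)$ *There is $k\le2K$ such that $E\ge e_k$ for all admissible exact data with $r_j\le\eta$ for $j\in J_k$.*

Indeed, on such data the rule stops at step $k$ at the latest, and the errors are nonincreasing. For $m=1$, Proposition 4.2 with $s=\min\{\eta,\varepsilon^{2\mu+1}\}$ now gives
$$\mathcal E_1(\delta)\ge c(\mu)\min\{\varepsilon^{2\mu},\ \delta\sqrt K/\varepsilon\}.\tag{5.3}$$

(a) Since $\Lambda$ accumulates at zero, for every $K$ there is an arbitrarily small $\varepsilon$ satisfying (L). For $\delta=\varepsilon^{2\mu+1}/\sqrt K$, (5.3) reads $\mathcal E_1(\delta)\ge c(\mu)(\delta\sqrt K)^{2\mu/(2\mu+1)}$. Let $K\to\infty$.

(c) The assumptions imply $\log(\sigma_n/\sigma_{n+1})\le C/n$. Hence (D) holds for $\varepsilon=cK^{-a-1}$ if $c$ is small. Choose $K$ with $\delta\sqrt K\asymp K^{-(a+1)(2\mu+1)}$. Then (5.1)–(5.3) give $\mathcal E_1(\delta)\asymp K^{-2\mu(a+1)}$, which is the asserted rate.

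(d) Choose $n$ such that $\varepsilon=\sigma_n$ satisfies $\varepsilon^{2\mu+1}\asymp\delta\sqrt{\log(1/\delta)}$. Then $n\asymp\log(1/\delta)$. Selecting every $l$th singular value, where $q_2^{2l}\le1/100$, verifies (L) with some $K\asymp n$. Thus (5.3) gives the lower bound. The upper bound follows from (5.1) and (5.2) with $K=n$.

(b) Choose
$$K=\Big\lceil\min\big\{\delta^{-1/(2\mu+1)},\ (m/\delta^2)^{1/(4\mu+3)}\big\}\Big\rceil.$$
Then $\delta\sqrt{1+K/m}\asymp K^{-2\mu-1}$, and the assertion is that $\mathcal E_m(\delta)\asymp K^{-2\mu}$. The upper bound follows from (5.1) and (5.2).

For the lower bound, (D) holds with $20K^2\varepsilon^2=\bar\lambda$, and $\delta_0\asymp\delta$. Let $k$ be as in $(*)$, and put $l=|J_k|$ and $n=4K$. Data are needed whose residuals are small on the whole window $J_k$. They are obtained from a bidiagonal matrix with prescribed residuals and errors, as in [7], [10].

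For $s>0$ let $a_j=s\sqrt l$ for $j\in J_k$, let $a_j=s\sqrt n$ for the other $j$ with $0\le j<n$, and let $a_n=0$. Put $b=2s\sqrt{n/\bar\lambda}$. With the standard basis $f_0,\dots,f_{n-1}$ of $\mathbb R^n$, define
$$Bf_j=(a_jf_j-a_{j+1}f_{j+1})/b.$$
The equation $Bz=a_0f_0$ has the solution $z=b\sum f_j$. Its $j$th Krylov space is spanned by $f_0,\dots,f_{j-1}$, so the $j$th ME iterate is $b\sum_{i<j}f_i$. Hence
$$r_j=a_j,\qquad e_k=b\sqrt{n-k}\ge csK.$$
Furthermore $\|B\|^2\le\bar\lambda$. From $B^{-1}f_j=(b/a_j)\sum_{i\ge j}f_i$ one obtains
$$\|B^{-1}\|^2\le nb^2\sum_{j<n}a_j^{-2}\le8n^2/\bar\lambda.$$
The spectral measure $\nu$ of $a_0f_0$ with respect to $BB^*$ therefore has $n$ atoms in $(0,\bar\lambda]\subset\Lambda$, and
$$\omega(\nu)\le\|B^{-1}\|^{2\mu}\|z\|\le CsK^{2\mu+1}.$$

Since $l\le\min\{m,2K+1\}$, one has $K/l\ge(1+K/m)/4$. Thus $\eta/\sqrt l\ge cK^{-2\mu-1}$. If $s$ is a sufficiently small fixed multiple of $K^{-2\mu-1}$, then $\omega(\nu)<1$ and $r_j(\nu)<\eta$ for $j\in J_k$. Lemma 2.2(a) transfers the example to $T$, and $(*)$ gives $E\ge cK^{-2\mu}$. $\square$

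*Remark.* Part (b) covers the operator of [6, Sect. 4] and every convolution on $L^2(\mathbb R^d)$ with a nonzero integrable kernel. It shows that order-optimality requires $m\ge c\,\delta^{-1/(2\mu+1)}$. By (5.2), this is also the order of the upper bound on the number of steps taken by Hanke's rule. In the worst case, then, a monotone rule must take into account a fixed fraction of the entire residual history. In (c) and (d), sharp lower bounds have been proved only for $m=1$.

*Remark.* The choice of $K$ uses $\mu$ and the spectrum. This information can be dispensed with at the cost of at most a logarithm. The numbers
$$\tau_k=2\sqrt{k+1}\,\log(k+2)$$
satisfy $\sum\tau_k^{-2}<1$, and at the index selected by Stopping Rule 3.1 one has $R_k\le\max\{\tau_K\delta,R_K\}$ for every $K$. By Lemma 2.1 and (5.2), the worst-case error of this single rule is $O(\mathcal E_1(\delta)\log(1/\delta))$ in each of the cases (b)–(d), for every $\mu>0$.
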